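\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{Balancing with Conflicts:\\ A Short Proof of Semi-Smoothness and the Exact Price of Total Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Balancing with Conflicts game, $n$ unit jobs choose among $m$ identical machines. Each job pays the load of its machine plus the number of its conflicting jobs on that machine. Anshelevich, Postl and Wexler proved that this game is $(2-\frac1m+\frac{m-1}{n},0)$-semi-smooth for $n\ge m$ and $(1+\frac{2n-2}{m},0)$-semi-smooth for $n<m$. We prove both statements together with one degree bound and one use of the Cauchy--Schwarz inequality. The same argument proves their more general theorem on conflicts and friendships, with no case analysis on the graph. For that model it also gives the exact worst-case price of total anarchy for every $n$, $m$ and choice of cost parameters, where the social cost is the sum of the players' costs.
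\end{abstract}

\section{Introduction}

Two jobs on the same machine may interfere with each other beyond the load they create, and two jobs on different machines may have to pay to communicate. Anshelevich, Postl and Wexler \cite{APW} modeled these effects by adding a graph of conflicts and friendships to the load balancing game. They asked how costly a coarse correlated equilibrium can be compared with an optimal assignment. This ratio is the \emph{price of total anarchy}.

They bound it by \emph{semi-smoothness}. Every player is offered a deviation to a uniformly random machine, and the total cost of these deviations is compared with the optimum. The cost of the deviations is easy to compute, so the work lies in the comparison. In \cite{APW} it is done by proving lower bounds on the optimum in terms of the number of edges, and then combining these bounds.

In this paper we show that those lower bounds are not needed. Consider the edges at one player in the optimal assignment. The edges that the player pays for are already part of the optimal cost. The number of remaining edges is limited by the load of the player's machine. After averaging over the players, only one quantity is left to estimate, the average load.

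\subsection{Our Contributions}

Our main contribution is a short proof of the primary result of \cite{APW}, their Theorem~3.1, which is also Theorem~\ref{thm:bwc} here. The original proof rests on a lemma stating that $m-1$ times the cost of any outcome is at least $2|E|$. That lemma is proved by summing over pairs of machines and applying a lower bound on the load three times. The case $n<m$ then needs a separate estimate. Our proof omits the lemma and treats both ranges of $n$ in one chain of inequalities.

The saving is larger for \emph{Balancing with Conflicts and Friendship}, where load, conflicts and friendships have weights $\alpha>0$ and $\beta,\gamma\ge0$. The proof of Theorem~3.10 in \cite{APW} uses four lower bounds on the optimum and four cases. We replace them by one inequality per player (Lemma~\ref{lem:key}). Our argument also allows asymmetric edge weights bounded by $\beta$ and $\gamma$. Table~\ref{tab} lists the bounds that we reprove.

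\begin{table}[ht]
\centering
\def\arraystretch{1.5}
\begin{tabular}{|r|c|c|}
\hline
Balancing with & Upper bound of \cite{APW} & Proved in\\
\hline\hline
Conflicts, $n\ge m$ & $2-\frac1m+\frac{m-1}{n}$ & Theorem~\ref{thm:bwc}\\
\hline
Conflicts, $n<m$ & $1+\frac{2n-2}{m}$ & Theorem~\ref{thm:bwc}\\
\hline
Friendship & $2-\frac1m$ & Theorem~\ref{thm:bwf}\\
\hline
Conflicts and Friendship & $1+\frac{\beta+\gamma}{\alpha}\frac{m-1}{m}+\max\{0,1-\frac\gamma\alpha\}\frac{m-1}{n}$ & Theorem~\ref{thm:gen}\\
\hline
\end{tabular}
\caption{For each entry $\lambda$, the game is $(\lambda,0)$-semi-smooth, so its price of total anarchy is at most $\lambda$.}
\label{tab}
\end{table}

The inequality behind our proof is an equality for a natural family of graphs. This gives the exact worst-case price of total anarchy for all $n,m,\alpha,\beta,\gamma$ (Theorem~\ref{thm:exact}). In particular, it closes the gap left in \cite{APW} for $\alpha<\gamma$.

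We treat only the semi-smoothness and the price of total anarchy of the balancing games. The results of \cite{APW} on sharing games, pure and strong equilibria, and convergence are not reproved here.

\subsection{Related Work}

The closest work is \cite{APW}. Our numbering and comparisons refer to its arXiv version. We have not compared with the text of the journal version \cite{APW16}, and we know of no other proof of these theorems. We take from \cite{APW} the uniform deviation and the Cauchy--Schwarz bound on the load. Our degree bounds are single-player forms of the edge counts inside their Lemma~3.6 and Theorem~3.8, and our extremal graphs extend their examples with $n=m^2$. What we change is the order of the estimates. We keep the average load of the optimum as a variable until the last step, which makes the intermediate lemmas and the cases unnecessary.

Smoothness is due to Roughgarden \cite{R09}, and the term ``price of total anarchy'' to Blum et al.\ \cite{BHLR}. Semi-smoothness was introduced by Lucier and Paes Leme \cite{LL11} and extended to randomized deviations by Caragiannis et al.\ \cite{CKK}. For load balancing with identical jobs and machines and no graph, L\"ucking et al.\ \cite{LMMR} showed that the fully mixed equilibrium is the worst mixed Nash equilibrium. The same equilibrium gives the lower bounds here, as it does for conflicts in \cite{APW}. Averaging over a player's possible moves is also standard in cut and clustering games; see Hoefer \cite{H07} and Kleer and Sch\"afer \cite{KS}. None of our proofs relies on a result from these papers.

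\section{Preliminaries and Smoothness Concepts}

There are $n\ge1$ players and $m\ge1$ machines. An \emph{outcome} $\vec s=(s_1,\dots,s_n)$ assigns each player to a machine, and $x_k(\vec s)$ is the number of players on machine $k$. Player $i$ has cost $c_i(\vec s)$. The social cost is $c(\vec s)=\sum_i c_i(\vec s)$, and $\vec s^*$ is an outcome that minimizes it. A bar denotes an average over players, so $\bar y=\frac1n\sum_i y_i$.

\medskip\noindent\textbf{Equilibrium Concepts.} A distribution over outcomes is a \emph{coarse correlated equilibrium} if $\mathbf E[c_i(\vec s)]\le\mathbf E[c_i(k,s_{-i})]$ for all players $i$ and machines $k$. If it is also a product distribution, it is a \emph{mixed Nash equilibrium}. The \emph{price of total anarchy} is the largest value of $\mathbf E[c(\vec s)]/c(\vec s^*)$ over coarse correlated equilibria.

\begin{mydef}\textbf{(Semi-Smooth Games)}
A game is \emph{$(\lambda,\mu)$-semi-smooth} if the players have mixed strategies $\sigma_1,\dots,\sigma_n$ such that, for all outcomes $\vec s$,
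\[
\sum_i\mathbf E[c_i(\sigma_i,s_{-i})]\le\lambda\,c(\vec s^*)+\mu\,c(\vec s).
\]
\end{mydef}

A $(\lambda,0)$-semi-smooth game has price of total anarchy at most $\lambda$. To see this, average the equilibrium condition of player $i$ over $k\sim\sigma_i$ and sum over $i$.

Throughout the paper $\sigma_i$ is uniform on the machines, and $r_i=\mathbf E[c_i(\sigma_i,s_{-i})]$. Under this deviation, player $i$ shares a machine with any given other player with probability $\frac1m$, whatever $\vec s$ is.

\section{Cost-Minimization Games}

\subsection{Balancing with Conflicts}

\textbf{Definition.} The players are the vertices of a simple undirected graph, in which player $i$ has degree $d_i$. The cost of player $i$ is the load $x_{s_i}(\vec s)$ plus the number of neighbors of $i$ on machine $s_i$.

\begin{thm}[{\cite[Theorem 3.1]{APW}}]\label{thm:bwc}
Balancing with Conflicts is $(\lambda,0)$-semi-smooth, where $\lambda=2-\frac1m+\frac{m-1}{n}$ if $n\ge m$, and $\lambda=1+\frac{2n-2}{m}$ if $n<m$.
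\end{thm}

In both ranges $1\le\lambda\le3-\frac2m$, so the price of total anarchy is always at most $3-\frac2m$.

\begin{proof}
For every outcome $\vec s$ we have $r_i=1+\frac{n-1+d_i}{m}$.

In the optimum $\vec s^*$, let $y_i$ be the load of the machine of player $i$, and let $v_i$ be the number of neighbors of $i$ on that machine. Then $c_i(\vec s^*)=y_i+v_i$. Only $n-y_i$ players are on other machines, so
\[
d_i\le v_i+n-y_i .
\]
Since each $y_i\ge1$, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:load}
\bar y=\frac1n\sum_{k=1}^m x_k(\vec s^*)^2\ \ge\ \ell:=\max\Big\{1,\frac nm\Big\}.
\end{equation}
Both values of $\lambda$ satisfy $\lambda\ell=1+\frac{2n-1-\ell}{m}$. Therefore
\[
\bar r\ \le\ 1+\frac{2n-1-\bar y+\bar v}{m}\ \le\ \lambda\ell+\bar v\ \le\ \lambda(\bar y+\bar v)\ =\ \frac{\lambda\,c(\vec s^*)}{n}.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. The rest of the paper extends the argument to friendships and determines when the bounds are tight.

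\subsection{Balancing with Friendship}

\textbf{Definition.} In this game the cost of player $i$ is the load $x_{s_i}(\vec s)$ plus the number of neighbors of $i$ that are \emph{not} on machine $s_i$.

\begin{thm}[{\cite[Theorem 3.8]{APW}}]\label{thm:bwf}
Balancing with Friendship is $(2-\frac1m,0)$-semi-smooth.
\end{thm}

The proof is essentially that of \cite{APW}, read one player at a time.

\begin{proof}
Define $y_i$ as before, and let $v_i$ be the number of neighbors of $i$ on other machines in $\vec s^*$. Then $c_i(\vec s^*)=y_i+v_i$ and $d_i\le v_i+y_i-1$, so
\[
r_i=1+\frac{n-1}{m}+\frac{m-1}{m}\,d_i\le\frac nm+\frac{m-1}{m}\,c_i(\vec s^*).
\]
Sum over $i$, and note that $\frac{n^2}{m}\le n\bar y\le c(\vec s^*)$ by \eqref{eq:load}.
\end{proof}

\subsection{Balancing with Conflicts and Friendship}

\textbf{Definition.} Fix $\alpha>0$ and $\beta,\gamma\ge0$. Each ordered pair of distinct players has a conflict weight $w^-_{ij}\in[0,\beta]$ and a friendship weight $w^+_{ij}\in[0,\gamma]$. The cost of player $i$ is
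\[
c_i(\vec s)=\alpha\,x_{s_i}(\vec s)+\sum_{j\ne i:\ s_j=s_i}w^-_{ij}+\sum_{j:\ s_j\ne s_i}w^+_{ij}.
\]
An instance is \emph{plain} if there are disjoint sets $E^-,E^+$ of undirected edges such that $w^-=\beta$ on $E^-$, $w^+=\gamma$ on $E^+$, and all other weights are zero. The model of \cite{APW} consists of the plain instances; an extension to bounded weights is remarked there without proof. The two previous games are the plain instances with $(\alpha,\beta,\gamma)=(1,1,0)$ and $(1,0,1)$.

\begin{thm}[{\cite[Theorem 3.10]{APW} for plain instances}]\label{thm:gen}
Every instance is $(\lambda,0)$-semi-smooth with
\[
\lambda=1+\frac{\beta+\gamma}{\alpha}\cdot\frac{m-1}{m}+\max\Big\{0,\,1-\frac\gamma\alpha\Big\}\frac{m-1}{n}.
\]
\end{thm}

This formula combines the two bounds stated in \cite{APW} for $\alpha\ge\gamma$ and $\alpha<\gamma$. To state the exact bound, define the affine function
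\[
f(y)=\alpha\Big(1+\frac{n-1}{m}\Big)+\frac{\beta}{m}(n-y)+\frac{\gamma(m-1)}{m}(y-1),
\]
and let
\begin{equation}\label{eq:g}
g(y)=\frac{f(y)}{\alpha y}=\frac{\gamma(m-1)-\beta}{\alpha m}+\frac{K}{\alpha m y},
\qquad K=(\alpha+\beta)n+(\alpha-\gamma)(m-1).
\end{equation}
Finally, let $\rho=n\bmod m$ and $L=\frac nm+\frac{\rho(m-\rho)}{mn}$.

\begin{thm}\label{thm:exact}
Fix $n,m,\alpha,\beta,\gamma$, and let $\Lambda=\max\{g(L),g(n)\}$. Every instance is $(\Lambda,0)$-semi-smooth, and some plain instance has a mixed Nash equilibrium of expected cost $\Lambda\,c(\vec s^*)$. Hence the worst-case price of total anarchy is exactly $\Lambda$.
\end{thm}

Both upper bounds come from the following lemma. As before, $y_i$ is the load of the machine of player $i$ in $\vec s^*$.

\begin{lem}\label{lem:key}
An instance is $(\lambda,0)$-semi-smooth whenever $\lambda\ge\max\{1,g(\bar y)\}$.
\end{lem}

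\begin{proof}
For every outcome $\vec s$,
\begin{equation}\label{eq:r}
r_i=\alpha\Big(1+\frac{n-1}{m}\Big)+\frac1m\sum_{j\ne i}w^-_{ij}+\frac{m-1}{m}\sum_{j\ne i}w^+_{ij}.
\end{equation}
Write $c_i(\vec s^*)=\alpha y_i+v_i$. The weights that $i$ pays in $\vec s^*$ sum to $v_i$, so they contribute at most $v_i$ to \eqref{eq:r}. The remaining weights are the conflicts with the $n-y_i$ players on other machines and the friendships with the $y_i-1$ other players on the same machine. Hence $r_i\le f(y_i)+v_i$. Since $f$ is affine,
\[
\bar r\le f(\bar y)+\bar v=g(\bar y)\,\alpha\bar y+\bar v\le\lambda(\alpha\bar y+\bar v)=\frac{\lambda\,c(\vec s^*)}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
In \eqref{eq:g}, replace $\alpha-\gamma$ by $\max\{0,\alpha-\gamma\}$, and then use $m\bar y\ge n$ from \eqref{eq:load}. This gives
\[
g(\bar y)\le\frac{\gamma(m-1)-\beta}{\alpha m}+\frac{\alpha+\beta}{\alpha}+\max\Big\{0,\,1-\frac\gamma\alpha\Big\}\frac{m-1}{n}=\lambda .
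\]
Since $\lambda\ge1$, Lemma~\ref{lem:key} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For an outcome $\vec t$, let $y(\vec t)=\frac1n\sum_k x_k(\vec t)^2$ be the average load experienced by a player. Its largest value is $n$, reached when all players use one machine. If two loads differ by at least $2$, moving a player from the larger to the smaller decreases $y(\vec t)$. The smallest value is therefore reached when $\rho$ machines have load $\lfloor n/m\rfloor+1$ and the others have load $\lfloor n/m\rfloor$, and this value is $L$.

We begin with the lower bound. Given $\vec t$, form the plain instance in which two players are friends if they share a machine in $\vec t$ and are in conflict otherwise. No weight is paid in $\vec t$, so $c(\vec t)=\alpha n\,y(\vec t)$. By \eqref{eq:r}, $r_i=f(x_{t_i}(\vec t))$. Now let all players choose machines uniformly and independently. Every machine then offers player $i$ the same expected cost $r_i$, so this is a mixed Nash equilibrium. Its expected social cost is
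\[
\sum_i r_i=n\,f(y(\vec t))=g(y(\vec t))\,c(\vec t)\ge g(y(\vec t))\,c(\vec s^*).
\]
The two extreme choices of $\vec t$ give ratios of at least $g(L)$ and $g(n)$.

For the upper bound, first note that $g(L)\ge1$. Indeed, in the instance built from a balanced $\vec t$, every outcome costs at least $\alpha nL=c(\vec t)$, and the equilibrium above costs $g(L)\,c(\vec t)$. Next, $g$ is monotone on $(0,\infty)$ by \eqref{eq:g}, and every instance has $\bar y=y(\vec s^*)\in[L,n]$. Hence $\Lambda\ge\max\{1,g(\bar y)\}$, and Lemma~\ref{lem:key} applies. The upper and lower bounds coincide.
\end{proof}

We can now read off when the bounds of Table~\ref{tab} are tight.

\begin{cor}\label{cor:tight}
For given $n$ and $m$, the worst-case price of total anarchy is as follows.
\begin{enumerate}
\item For Balancing with Conflicts it is $\frac{2n+m-1}{mL}-\frac1m$. This equals the bound of Theorem~\ref{thm:bwc} if and only if $n<m$ or $m$ divides $n$.
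\item For Balancing with Friendship it is $1-\frac1m+\frac{n}{mL}$. This equals $2-\frac1m$ if and only if $m$ divides $n$.
\item In the general model, if $K\ge0$ and $m$ divides $n$, it is
\[
1+\frac{\beta+\gamma}{\alpha}\cdot\frac{m-1}{m}+\Big(1-\frac\gamma\alpha\Big)\frac{m-1}{n}.
\]
In particular, Theorem~\ref{thm:gen} is tight when $\alpha\ge\gamma$ and $m$ divides $n$. If $K<0$, it is $\frac{n+m-1}{mn}+\frac\gamma\alpha\cdot\frac{(m-1)(n-1)}{mn}$.
\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{eq:g}, $\Lambda=g(L)$ if $K\ge0$, and $\Lambda=g(n)$ if $K<0$. In the first two games $K>0$, so $g$ is strictly decreasing, and the bounds of Theorems~\ref{thm:bwc} and~\ref{thm:bwf} are $g(\ell)$ and $g(n/m)$, respectively. Finally, $L=n/m$ if and only if $\rho=0$, and $L=1$ when $n<m$. The formulas follow by substitution.
\end{proof}

For $n\ge m$, the tightness of Theorem~\ref{thm:bwc} is shown in \cite[Claim 3.7]{APW} by an example with $n=m^2$. Some restriction on $n$ is necessary: for $n=3$ and $m=2$ the exact value is $\frac85$, while the bound is $\frac{11}{6}$.

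\section{Conclusion and Future Work}

The semi-smoothness bounds for all three balancing games follow from one observation. An edge is either paid for in the optimum or accounted for by the loads of the optimum. The worst graphs are those in which every pair of players has an edge of the second kind, so the same calculation also gives matching lower bounds.

The argument uses the fact that the cost of a uniform deviation does not depend on where the other players are. This fails in general for machines of different speeds and for nonlinear load costs, two extensions proposed in \cite{APW}. It would be interesting to know whether a non-uniform deviation reduces either of them to a problem about loads alone.

\end{document}
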